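\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\B{\mathbb B}
\newcommand\Sp{\mathbb S}
\newcommand\barR{\overline{\mathbb R}}
\newcommand\HH{\mathcal H}
\newcommand\dd{\mathrm d}
\newcommand\ps{\partial^{\textup p}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rge}{rge}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

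\begin{document}

\title{On generic proximal calculus and directional local minimality for functions with subdifferential graphs of finite area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal subdifferentials give sharper optimality conditions than limiting ones, but they obey no exact sum or chain rule in general. We prove that these rules hold for almost every tilt and shift of a composite problem, provided that its smooth data are of class $C^2$, a metric subregularity condition holds, and the graph of the proximal subdifferential of its nonsmooth term has locally finite area. The area condition is met by all differences of convex functions and by all proper lower semicontinuous semialgebraic functions. Under the same assumptions, and for almost every perturbation, each local minimizer has a unique proximal multiplier, the second subderivative obeys an exact chain rule there, and local minimality in a direction is equivalent to second-order growth in that direction. Examples show that neither the tilt, nor the shift, nor the area condition can be dropped.
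\end{abstract}

\noindent\textbf{MSC:} 49J52, 49J53, 90C31, 90C46

\section{Introduction}\label{sec:intro}

An optimality condition for a nonsmooth problem becomes useful once it is expressed in terms of the problem data. For the minimization of $f+g\circ F$, with smooth $f$ and $F$ and a lower semicontinuous (lsc) function $g$, this requires a chain rule. The limiting subdifferential and its directional version have one, see \cite{BGO19,RW98}. The proximal subdifferential gives sharper conditions, and second-order sufficient conditions rely on multipliers of proximal type, see \cite{BGYZZ23,BM23}. Its general calculus, however, is only approximate and involves subgradients at nearby points, see \cite{CLSW98}. Exact rules are known in special situations, see e.g.\ \cite{BGYZZ23,BGYZZ26,BM23,MN07}.

Our starting point is the work of Baake and Mehlitz \cite{BaM26} on directional local minimality, a notion that goes back to Ouyang, Ye, and Zhang. They prove that zero is a directional proximal subgradient at each local minimizer in a critical direction \cite[Theorem~4.10]{BaM26}, and they characterize directional second-order growth through the second subderivative. They also point out that a calculus is needed to apply the proximal condition to composite problems, and they leave it as a topic for future research.

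No such calculus can hold for all data, see Example~\ref{ex:sharp}. We show that it holds for almost all data, under a condition on $g$ that involves neither convexity nor semialgebraicity. Consider
\begin{equation}\label{eq:CP}\tag{CP}
 \min_{x\in\R^n}\quad \varphi_{a,b}(x):=f(x)-\ip ax+g(F(x)+b),
\end{equation}
where $f\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are of class $C^2$ and $g\colon\R^m\to\barR$ is proper and lsc. We say that $g$ has \emph{finite area} if the bounded parts of the graph of its proximal subdifferential $\ps g$ have finite $m$-dimensional Hausdorff measure. Differences of convex functions (DC functions), semialgebraic functions, and their finite minima and separable sums have this property. For such $g$ and almost every $(a,b)$, Theorem~\ref{thm:calculus} shows that
\[
 0\in\ps\varphi_{a,b}(x)
 \quad\Longleftrightarrow\quad
 a\in\nabla f(x)+F'(x)^\top\ps g(F(x)+b)
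\]
holds simultaneously at all points $x$ that satisfy a metric subregularity condition. This condition is automatic if $g$ is locally Lipschitz. The multiplier is unique, is a directional proximal subgradient for every critical direction, and gives an exact chain rule for the second subderivative. To obtain it, even proximal stationarity and subregularity in one direction suffice, as long as the second subderivative is finite in that direction. Under the same assumptions, Theorem~\ref{thm:optimality} shows that the second-order sufficient conditions of \cite{BaM26} are also necessary, both for local and for directional local minimality. For Lipschitz $g$ of finite area and supercoercive objectives, Theorem~\ref{thm:penalty} adds a quantitative estimate of sharp order.

Generic optimality conditions go back to Spingarn and Rockafellar \cite{SR79}, who treated smooth nonlinear programs. Convex and lower-$C^2$ functions are studied in \cite{DL11}. The closest earlier result is due to Drusvyatskiy, Ioffe, and Lewis \cite{DIL16}. For semialgebraic composite problems, they obtain generic second-order conditions together with prox-regularity, strict complementarity, and active manifolds. In their setting, all limiting multipliers are generically proximal. This is false for DC functions, see Example~\ref{ex:cantor}, so the multipliers have to be found in a different way. To the best of our knowledge, our results are new already for local minimizers and a finite DC function $g$.

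We produce multipliers by sliding paraboloids and then measure the set of parameters reached, as in the Alexandrov--Bakelman--Pucci method \cite{CC95}. Related volume computations appear in the Steiner formula of Hug, Last, and Weil \cite{HLW04} and in Fu's extension of Alexandrov's theorem \cite{Fu11}. The area bound for DC functions is essentially due to Fu, Pokorn\'y, and Rataj \cite{FPR17}, who build on \cite{ELR70}. We include a proof of the version that we need.

Section~\ref{sec:prelim} fixes the notation and lists the results that we quote. Functions of finite area are studied in Section~\ref{sec:area}. The calculus is derived in Section~\ref{sec:calculus}. Section~\ref{sec:optimality} applies it to optimality conditions and tests the assumptions on examples, and Section~\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We follow the notation of \cite{BaM26,RW98}.

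\subsection{Fundamental notation}

The unit sphere is denoted by $\Sp$, and $\B_\eps(x)$ is the closed ball of radius $\eps$ around $x$. A ball is \emph{rational} if its center and radius are rational. Directional neighborhoods are the sets
\[
 \B_{\eps,\rho}(u):=\bigl\{w\in\B_\eps(0)\bigm|\bigl\Vert\norm wu-\norm uw\bigr\Vert\le\rho\norm u\norm w\bigr\},
\]
so that $\B_{\eps,\rho}(0)=\B_\eps(0)$. We write $\vol$ for Lebesgue measure, $\HH^k$ for Hausdorff measure, and $\#$ for cardinality. A \emph{generalized quadratic form} is a function that is a quadratic form on a linear subspace and equals $\infty$ elsewhere. It is \emph{nondegenerate} if the associated symmetric bilinear form on that subspace has trivial kernel.

\subsection{Tools from variational analysis}

Let $\varphi\colon\R^n\to\barR$ be lsc and finite at $x$. Its first and second subderivatives are
\begin{align*}
 \dd\varphi(x)(u)&:=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(x+tu')-\varphi(x)}t,\\
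 \dd^2\varphi(x;x^*)(u)&:=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(x+tu')-\varphi(x)-t\ip{x^*}{u'}}{\frac12t^2},
\end{align*}
and $\mathcal C_\varphi(x):=\{u\mid\dd\varphi(x)(u)\le0\}$ is the critical cone. The proximal subdifferential $\ps\varphi(x)$ is the convex set of all $x^*$ such that
\begin{equation}\label{eq:minorant}
 \varphi(x')\ge\varphi(x)+\ip{x^*}{x'-x}-\gamma\norm{x'-x}^2
\end{equation}
holds for some $\gamma>0$ and all $x'$ near $x$. The directional proximal subdifferential $\ps\varphi(x;u)$ consists of all $x^*$ with $\dd\varphi(x)(u)=\ip{x^*}u$ that satisfy \eqref{eq:minorant} on some set $x+\B_{\eps,\rho}(u)$. The latter requirement is equivalent to $\dd^2\varphi(x;x^*)(u)>-\infty$, see \cite[Lemma~3.8]{BM23}. In particular, $x^*\in\ps\varphi(x;u)$ holds whenever $\dd^2\varphi(x;x^*)(u)$ is finite.

The point $x$ is a \emph{local minimizer in direction $u$} if it minimizes $\varphi$ on some set $x+\B_{\eps,\rho}(u)$. \emph{Second-order growth in direction $u$} means that $\varphi(x')\ge\varphi(x)+c\norm{x'-x}^2$ holds on such a set for some $c>0$. The choice $u=0$ gives the usual notions. By \cite[Lemmas~3.14 and~3.15]{BaM26}, second-order growth in direction $u\in\Sp$ is equivalent to $\dd^2\varphi(x;0)(u)>0$, and second-order growth is equivalent to this inequality for all $u\in\Sp$.

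We also use exact penalization. If $p$ is a local minimizer, over a closed set $\Omega$, of a function $\ell$ that is $L$-Lipschitz near $p$, then $p$ is an unconstrained local minimizer of $\ell+L\dist(\cdot,\Omega)$.

\subsection{Tools from measure theory}

We call a set \emph{$k$-rectifiable} if it is a countable union of Lipschitz images of compact subsets of $\R^k$. Such a set is $\sigma$-compact and has an approximate tangent space $\HH^k$-almost everywhere. The following facts are classical.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M:area} If $M\subset\R^N$ is $k$-rectifiable and $\Psi\colon\R^N\to\R^k$ is of class $C^1$, then
\[
 \int_MJ\Psi\,\dd\HH^k=\int_{\R^k}\#\bigl(M\cap\Psi^{-1}(p)\bigr)\,\dd p,
\]
where $J\Psi$ is the absolute determinant of the restriction of $\Psi'$ to the tangent space \cite[3.2.20]{Fed69}. In particular, the critical values of a $C^1$ map from $\R^k$ to itself form a null set.
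\item\label{M:product} The product of a $k$-rectifiable and an $l$-rectifiable set is $(k+l)$-rectifiable, and $\HH^{k+l}$ agrees with $\HH^k\otimes\HH^l$ on it \cite[3.2.23]{Fed69}.
\item\label{M:slice} If $M\subset\R^N\times\R^m$ satisfies $\HH^{n+m}(M)<\infty$, then the slice $M_b:=\{p\mid(p,b)\in M\}$ satisfies $\HH^n(M_b)<\infty$ for almost every $b$ \cite[2.10.25]{Fed69}.
\item\label{M:density} If $M$ is a Borel set with $\HH^n(M)<\infty$, then $t^{-n}\HH^n(M\cap\B_t(p))\to0$ as $t\downarrow0$ for $\HH^n$-almost every $p\notin M$ \cite[2.10.19]{Fed69}.
\item\label{M:whitney} A Lipschitz map on a subset of $\R^m$ agrees with a $C^1$ map on $\R^m$ outside a set of arbitrarily small measure \cite[3.1.16]{Fed69}.
\item\label{M:alex} If $h\colon\R^m\to\R$ is convex, then almost every $z$ is a point of differentiability for which a positive semidefinite symmetric matrix $S$ satisfies
\begin{align*}
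 h(z+\zeta)&=h(z)+\ip{\nabla h(z)}\zeta+\tfrac12\ip\zeta{S\zeta}+o(\norm\zeta^2),\\
 \partial h(z+\zeta)&\subset\nabla h(z)+S\zeta+o(\norm\zeta)\B_1(0).
\end{align*}
This is Alexandrov's theorem, see \cite{Roc99}.
\end{enumerate}

\section{Functions of finite area}\label{sec:area}

Throughout this section, $g\colon\R^m\to\barR$ is proper and lsc, and
\[
 \Gamma:=\{(y,\lambda)\mid g(y)<\infty,\ \lambda\in\ps g(y)\}.
\]
We first describe $\Gamma$ without further assumptions and then discuss the area condition.

\subsection{The graph of the proximal subdifferential}

The next lemma transfers a known consequence of Alexandrov's theorem, see \cite{Roc85} for convex functions, to the lsc setting.

\begin{lemma}\label{lem:charts}
The set $\Gamma$ is $m$-rectifiable. Moreover, there are countably many \emph{charts} $(r,Z,Y)$, where $r\in\N$, $Z\subset\R^m$ is compact, and $Y\colon\R^m\to\R^m$ is of class $C^1$, with the following properties.
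\begin{enumerate}
\item The pairs $(Y(z),z-rY(z))$ with $z\in Z$ belong to $\Gamma$. The set $\Gamma_0\subset\Gamma$ of pairs not obtained from any chart is a countable union of Lipschitz images of null subsets of $\R^m$.
\item Fix $z\in Z$, and set $y:=Y(z)$, $\lambda:=z-ry$, and $S:=Y'(z)$. Then $S$ is symmetric and
\begin{equation}\label{eq:d2g}
 \dd^2g(y;\lambda)(w)=
 \begin{cases}
  \ip\zeta{S\zeta}-r\norm{S\zeta}^2&\text{if }w=S\zeta,\\
  \infty&\text{if }w\notin\rge S.
 \end{cases}
\end{equation}
If $t_k\downarrow0$, $\zeta_k\to\zeta$, and $z+t_k\zeta_k\in Z$, then $y_k:=Y(z+t_k\zeta_k)$ satisfies
\begin{equation}\label{eq:recovery}
 \frac{g(y_k)-g(y)-\ip\lambda{y_k-y}}{\frac12t_k^2}\to\ip\zeta{S\zeta}-r\norm{S\zeta}^2.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $r\in\N$ and a rational ball $B$ on which $g$ is somewhere finite. Consider the pairs $(y,\lambda)$ such that $y$ lies in the concentric ball of half the radius, $\norm\lambda\le r$, and
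\[
 \forall y'\in B\colon\quad g(y')\ge g(y)+\ip\lambda{y'-y}-\tfrac{r-1}2\norm{y'-y}^2.
\]
They form a compact set since $g$ is lsc, and $\Gamma$ is the union of these countably many sets. Put $z:=\lambda+ry$. Adding the inequalities for two such pairs gives $\ip{z-z'}{y-y'}\ge\norm{y-y'}^2$. Hence $y=Y_0(z)$ for a Lipschitz map $Y_0$ on a compact set $Z_0$, which proves rectifiability.

The function
\[
 h(z):=\max\bigl\{\ip z{y'}-g(y')-\tfrac r2\norm{y'}^2\bigm|y'\in B\bigr\}
\]
is finite and convex. Each maximizer belongs to $\partial h(z)$, and $Y_0(z)$ is a maximizer if $z\in Z_0$. By \ref{M:whitney}, almost all of $Z_0$ is a countable union of compact sets $Z$ on which \ref{M:alex} holds and $Y_0$ agrees with a $C^1$ map $Y$. We may take $Z$ to consist of density points of $\{Y=Y_0\}$. Then $Y'(z)$ is the matrix $S$ from \ref{M:alex} for all $z\in Z$. This defines the charts and proves (a).

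Fix $z\in Z$, so that $y=\nabla h(z)$. For $y'\in B$, $t>0$, and any $\zeta$, the definition of $h$ gives
\begin{equation}\label{eq:fenchel}
\begin{aligned}
 &g(y')-g(y)-\ip\lambda{y'-y}+\tfrac r2\norm{y'-y}^2\\
 &\qquad\ge t\ip\zeta{y'-y}-\bigl(h(z+t\zeta)-h(z)-t\ip y\zeta\bigr),
\end{aligned}
\end{equation}
with equality if $y'$ is a maximizer for $z+t\zeta$. Thus
\[
 \dd^2g(y;\lambda)(w)+r\norm w^2\ge\sup_\zeta\bigl(2\ip\zeta w-\ip\zeta{S\zeta}\bigr),
\]
which is the inequality $\ge$ in \eqref{eq:d2g}. Now let $t_k\downarrow0$ and $\zeta_k\to\zeta$, and let $y_k$ be any maximizer for $z+t_k\zeta_k$. Then $(y_k-y)/t_k\to S\zeta$ by \ref{M:alex}, and equality in \eqref{eq:fenchel} yields \eqref{eq:recovery}. This also proves the inequality $\le$ in \eqref{eq:d2g}.
\end{proof}

\subsection{The area condition}

By Lemma~\ref{lem:charts}, the measure $\HH^m$ is always $\sigma$-finite on $\Gamma$. We ask for local finiteness.

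\begin{definition}\label{def:area}
The function $g$ has \emph{finite area} if $\HH^m(\Gamma\cap\B_R(0))<\infty$ for all $R>0$.
\end{definition}

This condition has a direct meaning in optimization. It says that tilted problems have, on average, finitely many proximal stationary points in each bounded set.

\begin{proposition}\label{prop:count}
The function $g$ has finite area if and only if
\[
 \int_{\B_R(0)}\#\bigl\{y\in\B_R(0)\bigm|a\in\ps\bigl(g+\tfrac s2\norm\cdot^2\bigr)(y)\bigr\}\,\dd a<\infty
\]
holds for all $R>0$ and $s\in\{0,\dots,m\}$.
\end{proposition}
\begin{proof}
Apply \ref{M:area} on bounded parts of $\Gamma$ to $\pi_s(y,\lambda):=\lambda+sy$. Necessity follows since $J\pi_s$ is bounded. For sufficiency, it is enough to bound $\max_sJ\pi_s$ from below. By Lemma~\ref{lem:charts}, almost every tangent space of $\Gamma$ has the form $\{(S\zeta,\zeta-rS\zeta)\mid\zeta\in\R^m\}$. It has an orthonormal basis $(c_ie_i,d_ie_i)$, where the $e_i$ are orthonormal eigenvectors of $S$ and $c_i^2+d_i^2=1$. Thus $J\pi_s=\prod_i|d_i+sc_i|$. Set $\eta:=1/(2m+3)$. For each $i$, at most one $s$ satisfies $|d_i+sc_i|<\eta$, since two such values would give $|c_i|+|d_i|<1$. Hence $J\pi_s\ge\eta^m$ for one of the $m+1$ values of $s$.
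\end{proof}

We turn to the main example. The covering argument below is of the type used in \cite{ELR70,FPR17}.

\begin{proposition}\label{prop:DC}
Let $G\colon\R^m\to\barR$ be proper, lsc, and convex, and let $H\colon\R^m\to\R$ be convex. Then $g:=G-H$ has finite area.
\end{proposition}
\begin{proof}
Fix $R>0$. For each $(y,\lambda)\in\Gamma\cap\B_R(0)$, choose $p\in\partial H(y)$. Then $q:=\lambda+p$ belongs to $\ps G(y)=\partial G(y)$, and these vectors $p$ and $q$ are uniformly bounded. Replacing $G$ by its infimal convolution with a large multiple of the norm preserves the inclusions $q\in\partial G(y)$. As only these inclusions are used below, we may assume that $G$ is finite.

Let $V$ be the conjugate of $U:=G+H+\frac12\norm\cdot^2$. It grows superlinearly and has a $1$-Lipschitz gradient. The points $z:=y+q+p$ form a bounded set $Z$ and satisfy $\nabla V(z)=y$. For $\eps\in(0,1]$ and $z\in\R^m$, set
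\begin{align*}
 D_z(w)&:=V(z+w)-V(z)-\ip{\nabla V(z)}w,\\
 \Delta_z(w)&:=D_z(w)+D_z(-w),\qquad M(z):=\{w\mid\Delta_z(w)\le\eps^2\}.
\end{align*}
The function $D_z$ is convex with $0\le D_z(w)\le\frac12\norm w^2$. Hence $M(z)$ is a symmetric convex set containing $\B_\eps(0)$. It is bounded uniformly in $z\in Z$ and $\eps$.

Suppose that $e:=z'-z\in\frac12M(z)$. We have $\Delta_{z'}(w)=D_z(e+w)+D_z(e-w)-2D_z(e)$, so convexity gives
\[
 \Delta_{z'}(w/2)\le D_z(2e)+\tfrac12\Delta_z(w),\qquad
 \Delta_z(w/2)\le\tfrac12\Delta_{z'}(w)+\Delta_z(e).
\]
Since $D_z(2e)\le\eps^2$ and $\Delta_z(e)\le\eps^2/2$, it follows that
\begin{equation}\label{eq:engulf}
 M(z)\subset3M(z'),\qquad M(z')\subset3M(z).
\end{equation}

Suppose in addition that $z=y+q+p$ and $z'=y'+q'+p'$ arise from pairs $(y,\lambda)$ and $(y',\lambda')$ as above. Then
\[
 \norm{y'-y}^2+\ip{y'-y}{q'-q}+\ip{y'-y}{p'-p}=\ip{\nabla D_z(e)}e\le D_z(2e)\le\eps^2,
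\]
and the three terms on the left are nonnegative. Hence $q'$ is an $\eps^2$-subgradient of $G$ at $y$. Therefore $z+q'-q$ is an $\eps^2$-subgradient of $U$ at $y$, which means that $D_z(q'-q)\le\eps^2$. Likewise, $D_z(p'-p)\le\eps^2$. From $q-q'=(p'-p)+(y'-y)-e$ we obtain $D_z((q-q')/3)\le\eps^2$. Thus $q'-q\in6M(z)$ and, symmetrically, $p'-p\in6M(z)$. Consequently,
\begin{equation}\label{eq:box}
 \norm{y'-y}\le\eps,\qquad\lambda'-\lambda\in12M(z).
\end{equation}

Choose a maximal family of points $z_i\in Z$ for which the sets $z_i+\frac1{20}M(z_i)$ are disjoint. It is finite, and $\sum_i\vol M(z_i)$ is bounded independently of $\eps$. For $z\in Z$, the set $z+\frac1{20}M(z)$ meets one of the sets $z_i+\frac1{20}M(z_i)$. Applying \eqref{eq:engulf} twice, through a common point, gives $M(z)\subset9M(z_i)$, and so $z-z_i\in\frac12M(z_i)$. By \eqref{eq:box}, $\Gamma\cap\B_R(0)$ is covered by one translate of each set $\B_\eps(0)\times12M(z_i)$. Since $\B_\eps(0)\subset M(z_i)$, an $\eps$-separated subset of $12M(z_i)$ has at most $c_m\eps^{-m}\vol M(z_i)$ points, where $c_m$ depends only on $m$. Thus $\Gamma\cap\B_R(0)$ is covered by $O(\eps^{-m})$ sets of diameter at most $4\eps$, which proves the claim.
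\end{proof}

Further examples, including nonconvex constraints, are collected next.

\begin{proposition}\label{prop:class}
The following proper lsc functions have finite area:
\begin{enumerate}
\item semialgebraic functions and, more generally, functions definable in an o-minimal structure;
\item finite minima and separable sums of functions of finite area, and the sum of such a function and a $C^2$ function;
\item the indicator function $\iota_C$ of a closed set $C$, provided that some finite DC function $h$ vanishes on $C$ and satisfies $h\ge\dist(\cdot,C)$ on a neighborhood of $C$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a), $\Gamma$ is definable, and its dimension is at most $m$ by Lemma~\ref{lem:charts}. Bounded definable sets of dimension at most $m$ have finite $\HH^m$-measure \cite[Chapter~5]{YC04}. For (b), a proximal subgradient of a minimum is one of each active function. The graph for a separable sum is a product, so \ref{M:product} applies. Adding a $C^2$ function transforms $\Gamma$ by a $C^1$ diffeomorphism of $\R^{2m}$. For (c), exact penalization shows that each $\lambda\in\ps\iota_C(y)$ with $\norm\lambda<R$ belongs to $\ps(Rh)(y)$. Now Proposition~\ref{prop:DC} applies.
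\end{proof}

\section{Generic calculus}\label{sec:calculus}

From now on, $f$ and $F$ are of class $C^2$, and $g$ is proper, lsc, and of finite area. We obtain multipliers in Section~\ref{sec:existence}, pass to directional assumptions in Section~\ref{sec:directional}, and compute second subderivatives in Section~\ref{sec:second}. The resulting rules are stated in Section~\ref{sec:rules}.

Set $\Phi(x,b):=f(x)+g(F(x)+b)$. The \emph{proximal multipliers} of \eqref{eq:CP} at $x$ form the convex set
\[
 \Lambda_{a,b}(x):=\{\lambda\in\ps g(F(x)+b)\mid\nabla f(x)+F'(x)^\top\lambda=a\}.
\]
Since $(x,b)\mapsto(x,F(x)+b)$ is a $C^2$ diffeomorphism, we have
\begin{equation}\label{eq:joint}
 \lambda\in\Lambda_{a,b}(x)\quad\Longleftrightarrow\quad(a,\lambda)\in\ps\Phi(x,b).
\end{equation}
In particular, $\Lambda_{a,b}(x)\ne\emptyset$ always implies $0\in\ps\varphi_{a,b}(x)$.

\subsection{Existence of proximal multipliers}\label{sec:existence}

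By \ref{M:product}, the sets $\mathcal M_R:=\B_R(0)\times(\Gamma\cap\B_R(0))\subset\R^n\times\R^{2m}$ are $(n+m)$-rectifiable and have finite $\HH^{n+m}$-measure. For $\eps\ge0$, define the $C^1$ map
\[
 \Psi_\eps(x,y,\lambda):=\bigl(\nabla f(x)+F'(x)^\top\lambda,\ y-F(x)+\eps\lambda\bigr).
\]

\begin{lemma}\label{lem:unique}
For almost every $(a,b)$, all sets $\Lambda_{a,b}(x)$, $x\in\R^n$, have at most one element.
\end{lemma}
\begin{proof}
By \ref{M:area}, almost every $(a,b)$ has finitely many preimages under $\Psi_0$ in each $\mathcal M_R$, $R\in\N$. Two multipliers at one point would give a whole segment of preimages.
\end{proof}

Multipliers are easy to obtain if the shift $b$ is allowed to move, namely by minimizing
\begin{equation}\label{eq:slide}
 (x,b)\mapsto\Phi(x,b)-\ip ax+\tfrac1{2\eps}\norm{b-z}^2.
\end{equation}
The central estimate says that the passage from $(a,z)$ to $(a,b)$ loses little volume.

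\begin{lemma}\label{lem:volume}
Let $E\subset\R^n\times\R^m$ be compact, and fix $R>0$. Then there is a constant $C$ with the following property. Let $D\subset\R^n\times\R^m$ be closed, and let $\eps\in(0,1]$. Assume that, for each $(a,z)\in E$, the function \eqref{eq:slide} attains a finite minimum over $D$, and that all its minimizers $(x,b)$ are interior points of $D$ with $\norm x\le R$ and $\norm{b-z}\le R\eps$. Then each such minimizer satisfies $(z-b)/\eps\in\Lambda_{a,b}(x)$. Furthermore, the set $P$ of all pairs $(a,b)$ obtained in this way is compact, and
\[
 \vol P\ge\vol E-C\eps.
\]
\end{lemma}
\begin{proof}
At an interior minimizer, $\lambda:=(z-b)/\eps$ satisfies $(a,\lambda)\in\ps\Phi(x,b)$, so $\lambda\in\Lambda_{a,b}(x)$ by \eqref{eq:joint}. Let $\mathcal A$ be the set of all resulting triples $(x,F(x)+b,\lambda)$. It is compact, because $\Phi$ is lsc and the other terms of \eqref{eq:slide} are jointly continuous. It is contained in some $\mathcal M_{R'}$, with $R'$ independent of $\eps$ and $D$. By construction,
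\[
 \Psi_\eps(\mathcal A)=E,\qquad\Psi_0(\mathcal A)=P.
\]

We claim that almost every $(a,b)$ has at most one preimage under $\Psi_0$ in $\mathcal A$. The first component of a preimage minimizes $\varphi_{a,b}$ over $\{x\in\B_R(0)\mid(x,b)\in D\}$, with finite value. For fixed $b$, this optimal value is then a finite concave function of $a$, and the minimizer is unique where that function is differentiable. The set of pairs $(a,b)$ having two preimages with different first components is $\sigma$-compact, so it is null by Fubini's theorem. Now Lemma~\ref{lem:unique} proves the claim.

The derivative of $\Psi_0$ is bounded on $\mathcal M_{R'}$, and $\norm{\Psi_\eps'-\Psi_0'}\le\eps$. Hence $J\Psi_\eps\le J\Psi_0+C'\eps$ holds on $\mathcal A$, with $C'$ independent of $\eps$ and $D$. Two applications of \ref{M:area} yield
\[
 \vol E\le\int_{\mathcal A}J\Psi_\eps\,\dd\HH^{n+m}
 \le\int_{\mathcal A}J\Psi_0\,\dd\HH^{n+m}+C\eps=\vol P+C\eps
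\]
with $C:=C'\HH^{n+m}(\mathcal M_{R'})<\infty$.
\end{proof}

Given $\kappa>0$, we call a triple $(x,a,b)$ \emph{$\kappa$-calm} if $\Phi(x,b)<\infty$ and
\begin{equation}\label{eq:calm}
 \Phi(x',b')\ge\Phi(x,b)+\ip a{x'-x}-\gamma\norm{x'-x}^2-\kappa\norm{b'-b}
\end{equation}
holds for some $\gamma>0$ and all $(x',b')$ near $(x,b)$. By \eqref{eq:joint}, calmness for some $\kappa$ is necessary for the existence of a proximal multiplier. We show that it is almost always sufficient.

Call a set of triples $(x,a,b)$ \emph{thin} if it is Borel and its slice over almost every $b$ is $\HH^n$-null in $\R^n\times\R^n$. Countable unions of thin sets are thin. The projection of a thin set onto the $(a,b)$-space is analytic, hence measurable, and almost all of its slices are null. This projection is therefore a null set.

\begin{proposition}\label{prop:calm}
There is a thin set $\mathcal N$ such that, for every $\kappa\in\N$, each $\kappa$-calm triple $(x,a,b)\notin\mathcal N$ admits some $\lambda\in\Lambda_{a,b}(x)$ with $\norm\lambda\le2\kappa$.
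\end{proposition}
\begin{proof}
Fix $\kappa,r\in\N$ and a rational ball $D\subset\R^n\times\R^m$, and let $D'$ be the concentric ball of half the radius. Let $\mathcal T$ consist of all triples with $(x,b)\in D'$, $\norm a\le r$, and $\Phi(x,b)<\infty$ that satisfy \eqref{eq:calm} on all of $D$ with $\gamma=(r-1)/2$. This set is compact since $\Phi$ is lsc. Each $\kappa$-calm triple lies in one of these countably many sets, so it suffices to treat one of them.

Put $\widetilde\Phi(x,b):=\Phi(x,b)+\frac r2\norm x^2$. For $(x,a,b)\in\mathcal T$, $\tilde a:=a+rx$, and $(x',b')\in D$, we have
\begin{equation}\label{eq:growth}
 \widetilde\Phi(x',b')\ge\widetilde\Phi(x,b)+\ip{\tilde a}{x'-x}+\tfrac12\norm{x'-x}^2-\kappa\norm{b'-b}.
\end{equation}
Adding these inequalities for two triples with the same $b$ gives $\norm{x-x'}\le\norm{\tilde a-\tilde a'}$. Thus $\Theta(x,a,b):=(a+rx,b)$ maps $\mathcal T$ bijectively onto a compact set $E$, and its inverse is Lipschitz on each slice.

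Take $(\tilde a,z)=\Theta(x,a,z)\in E$, and minimize \eqref{eq:slide} over $D$, with $\widetilde\Phi$ and $\tilde a$ in place of $\Phi$ and $a$. Comparing a minimizer $(x',b')$ with $(x,z)$ and using \eqref{eq:growth}, we find
\[
 \tfrac12\norm{x'-x}^2+\tfrac1{2\eps}\norm{b'-z}^2\le\kappa\norm{b'-z}.
\]
Hence $\norm{b'-z}\le2\kappa\eps$ and $\norm{x'-x}\le2\kappa\sqrt\eps$. For small $\eps$, Lemma~\ref{lem:volume} therefore applies, with $f+\frac r2\norm\cdot^2$ in place of $f$. The resulting set $P_\eps$ lies in the closed $2\kappa\eps$-neighborhood $E_\eps$ of $E$. Since $E$ is compact,
\[
 \vol(E\setminus P_\eps)\le\vol E_\eps-\vol P_\eps\le\vol(E_\eps\setminus E)+C\eps\to0
 \qquad\text{as }\eps\downarrow0.
\]
Choose admissible $\eps_k\downarrow0$. Then $E_0:=E\setminus\bigcup_kP_{\eps_k}$ is a Borel null set, so $\mathcal T\cap\Theta^{-1}(E_0)$ is thin.

For any other triple $(x,a,b)\in\mathcal T$, the pair $(\tilde a,b)$ belongs to some $P_{\eps_k}$. Thus there are $\lambda$ with $\norm\lambda\le2\kappa$ and a minimizer $x'$ of $\widetilde\Phi(\cdot,b)-\ip{\tilde a}\cdot$ over the slice $D_b$ such that $(\tilde a,\lambda)\in\ps\widetilde\Phi(x',b)$. By \eqref{eq:growth}, $x'=x$. Hence $(a,\lambda)\in\ps\Phi(x,b)$, and \eqref{eq:joint} completes the proof.
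\end{proof}

\subsection{Multipliers from a single direction}\label{sec:directional}

We use metric subregularity of the epigraphical constraint as the qualification condition. Fix $b$, and write $\psi:=g(F(\cdot)+b)$.

\begin{definition}\label{def:MSCQ}
Let $\psi(x)<\infty$. We say that \emph{MSCQ holds at $x$ in direction $u$}, with constant $\sigma>0$, if there are $\eps,\rho>0$ such that
\[
 \dist\bigl((x',\alpha),\epi\psi\bigr)\le\sigma\dist\bigl((F(x')+b,\alpha),\epi g\bigr)
\]
whenever $x'\in x+\B_{\eps,\rho}(u)$ and $|\alpha-\psi(x)|\le\eps$. For $u=0$, we say that \emph{MSCQ holds at $x$}.
\end{definition}

If $g$ is locally Lipschitz, then MSCQ holds everywhere, because the left-hand side is at most $\max\{\psi(x')-\alpha,0\}$. For $g=\iota_C$, it is the usual directional metric subregularity of $x\mapsto F(x)+b-C$.

\begin{lemma}\label{lem:MSCQ}
Let $0\in\ps\varphi_{a,b}(x)$, and let MSCQ hold at $x$ with constant $\sigma$. Then $(x,a,b)$ is $\kappa$-calm for each $\kappa\ge\sigma(2+\norm{a-\nabla f(x)})$.
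\end{lemma}
\begin{proof}
We have $\xi:=a-\nabla f(x)\in\ps\psi(x)$. For some $\gamma>0$, the point $(x,\psi(x))$ is therefore a local minimizer of $\ell(x',\alpha):=\alpha-\ip\xi{x'-x}+\gamma\norm{x'-x}^2$ over $\epi\psi$. Near this point, $\ell$ is $(2+\norm\xi)$-Lipschitz. Exact penalization and MSCQ give $\delta>0$ such that
\[
 \ell(x',\alpha)\ge\psi(x)-\kappa\dist\bigl((F(x')+b,\alpha),\epi g\bigr)
\]
whenever $\norm{x'-x}\le\delta$ and $|\alpha-\psi(x)|\le\delta$. Take $(x',b')$ near $(x,b)$, and set $\alpha:=g(F(x')+b')$. Lower semicontinuity gives $\alpha\ge\psi(x)-\delta$. If $\alpha\le\psi(x)+\delta$, we obtain $\ell(x',\alpha)\ge\psi(x)-\kappa\norm{b'-b}$. Otherwise, the same inequality holds as soon as $\norm\xi\norm{x'-x}\le\delta$. Adding the Taylor expansion of $f$ yields \eqref{eq:calm}.
\end{proof}

A finite second subderivative in one direction creates many proximal stationary pairs nearby. A density argument then gives a multiplier at the reference point itself.

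\begin{proposition}\label{prop:directional}
There is a thin set $\mathcal N'$ with the following property. Let $(x,a,b)\notin\mathcal N'$ satisfy $\Phi(x,b)<\infty$, and let $u\in\Sp$. If $\dd^2\varphi_{a,b}(x;0)(u)$ is finite and MSCQ holds at $x$ in direction $u$, then $\Lambda_{a,b}(x)\ne\emptyset$.
\end{proposition}
\begin{proof}
For $R\in\N$, let $\mathcal K^R$ be the image of $\mathcal M_R$ under $(x,y,\lambda)\mapsto(x,\Psi_0(x,y,\lambda))$. Each triple in $\mathcal K^R$ admits a multiplier. This set is $\sigma$-compact and has finite $\HH^{n+m}$-measure. Let $\mathcal N^R$ consist of all $(x,a,b)\notin\mathcal K^R$ with
\begin{equation}\label{eq:density}
 \limsup_{j\to\infty}j^n\,\HH^n\bigl(\mathcal K^R_b\cap\B_{1/j}((x,a))\bigr)>0.
\end{equation}
The measures in \eqref{eq:density} are Borel functions of $(x,a,b)$. Indeed, for a compact set in place of $\mathcal K^R$, the Hausdorff premeasures defined by open covers are upper semicontinuous in $(x,a,b)$, and two increasing limits give the claim. By \ref{M:slice} and \ref{M:density}, $\mathcal N^R$ is thin. Choose a Borel null set of parameters $b$ outside which the set $\mathcal N$ from Proposition~\ref{prop:calm} satisfies $\HH^n(\mathcal N_b)=0$. Let $\mathcal N'$ be the union of all $\mathcal N^R$ and of all triples over this null set.

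Let $(x,a,b)$ and $u$ be as in the statement, and write $\varphi:=\varphi_{a,b}$. There are $\gamma,\eps,\rho>0$ such that the estimate of Definition~\ref{def:MSCQ} holds and $\varphi(x')\ge\varphi(x)-\gamma\norm{x'-x}^2$ on $x+\B_{\eps,\rho}(u)$. After increasing $\gamma$, we also find $t_k\downarrow0$ and $u_k\to u$ such that $x_k:=x+t_ku_k$ satisfies $\varphi(x_k)\le\varphi(x)+\gamma t_k^2$. Fix $\delta\in(0,1/3)$ so small that $\B_{2\delta t_k}(x_k)\subset x+\B_{\eps,\rho}(u)$ for large $k$, and fix $r>2(5\gamma+1)/\delta^2$.

For $w\in\B_{t_k}(0)$, minimize
\[
 x'\mapsto\varphi(x')-\varphi(x)-\ip w{x'-x_k}+\tfrac r2\norm{x'-x_k}^2
\]
over $\B_{\delta t_k}(x_k)$. The value at the center is at most $\gamma t_k^2$. For large $k$, the values on the boundary are at least $(-4\gamma-1+r\delta^2/2)t_k^2>\gamma t_k^2$. Thus each minimizer $x'$ is interior, and
\[
 0\in\ps\varphi_{a',b}(x'),\qquad a':=a+w-r(x'-x_k).
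\]
Let $W_k$ be the set of all these pairs $(x',a')$. It lies in a ball of radius $O(t_k)$ around $(x,a)$. The map $(x',a')\mapsto a'-a+r(x'-x_k)$ sends $W_k$ onto $\B_{t_k}(0)$, so $\HH^n(W_k)\ge ct_k^n$ for some $c>0$ independent of $k$.

Furthermore, $|\varphi(x')-\varphi(x)|=O(t_k^2)$ holds uniformly on $W_k$. For large $k$, MSCQ therefore holds at all these points $x'$, with a common constant. By Lemma~\ref{lem:MSCQ}, the triples $(x',a',b)$ are $\kappa$-calm for a common $\kappa\in\N$. Proposition~\ref{prop:calm} gives $R\in\N$ such that $W_k\setminus\mathcal N_b\subset\mathcal K^R_b$ for large $k$. Since $\HH^n(\mathcal N_b)=0$, condition \eqref{eq:density} follows. As $(x,a,b)\notin\mathcal N^R$, we conclude that $(x,a,b)\in\mathcal K^R$.
\end{proof}

\subsection{Second subderivatives}\label{sec:second}

Let $L(x,\lambda):=f(x)+\ip\lambda{F(x)}$. The inequality $\ge$ in \eqref{eq:second} below is valid for all data, cf.\ \cite{BM23}. The reverse inequality holds generically, without any qualification condition.

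\begin{proposition}\label{prop:second}
For almost every $(a,b)$, all $x$, and all $\lambda\in\Lambda_{a,b}(x)$, we have
\begin{equation}\label{eq:second}
 \dd^2\varphi_{a,b}(x;0)(u)=\ip u{\nabla^2_{xx}L(x,\lambda)u}+\dd^2g(F(x)+b;\lambda)(F'(x)u)
\end{equation}
for all $u\in\R^n$. Moreover, both second subderivatives are generalized quadratic forms, and $\dd^2\varphi_{a,b}(x;0)$ is nondegenerate.
\end{proposition}
\begin{proof}
We first discard the set $\Psi_0(\R^n\times\Gamma_0)$, which is null by Lemma~\ref{lem:charts}. For each chart $(r,Z,Y)$, consider the $C^1$ map
\[
 \Xi(x,z):=\Psi_0(x,Y(z),z-rY(z)),
\]
and discard its critical values. Cover its regular points by countably many open sets $O$ on which it is a diffeomorphism. For each $E:=\Xi(O\cap(\R^n\times Z))$, discard all $(a,b)\in E$ such that $a$ is not a density point of $E_b$. By Lebesgue's density theorem and Fubini's theorem, we have discarded a null set in total.

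Let $(a,b)$ be a remaining pair, and let $\lambda\in\Lambda_{a,b}(x)$. For some chart and some $O$, there is $z\in Z$ with $(x,z)\in O$, $y:=F(x)+b=Y(z)$, and $\lambda=z-ry$. With $A:=F'(x)$, $Q:=\nabla^2_{xx}L(x,\lambda)$, and $S:=Y'(z)$, the linear map
\[
 \Xi'(x,z)(u,\zeta)=\bigl(Qu+A^\top(\zeta-rS\zeta),\ S\zeta-Au\bigr)
\]
is invertible. Since $\nabla_xL(x,\lambda)=a$, we have, with $y':=F(x')+b$,
\begin{equation}\label{eq:split}
\begin{aligned}
 \varphi_{a,b}(x')-\varphi_{a,b}(x)
 ={}&\tfrac12\ip{x'-x}{Q(x'-x)}+o(\norm{x'-x}^2)\\
 &+g(y')-g(y)-\ip\lambda{y'-y}.
\end{aligned}
\end{equation}
This proves $\ge$ in \eqref{eq:second}. By \eqref{eq:d2g}, equality follows outside the subspace $\mathcal U:=\{u\mid Au\in\rge S\}$.

Let $Au=S\zeta$, and define $p$ by $\Xi'(x,z)(u,\zeta)=(p,0)$. Since $a$ is a density point of $E_b$, there are $t_k\downarrow0$ and $p_k\to p$ with $(a+t_kp_k,b)\in E$. Their preimages $(x_k,z_k)\in O$ satisfy
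\[
 z_k\in Z,\qquad Y(z_k)=F(x_k)+b,\qquad(x_k-x,z_k-z)/t_k\to(u,\zeta).
\]
Inserting $x_k$ into \eqref{eq:split} and using \eqref{eq:recovery} proves $\le$ in \eqref{eq:second}.

By \eqref{eq:d2g} and \eqref{eq:second}, the bilinear form of $\dd^2\varphi_{a,b}(x;0)$ takes the value $\ip p{u'}$ at $u,u'\in\mathcal U$. If $u$ is in its kernel, then $p\in\mathcal U^\perp=A^\top\ker S$. Write $p=A^\top\zeta_0$ with $S\zeta_0=0$. Then $\Xi'(x,z)(u,\zeta-\zeta_0)=0$, and so $u=0$.
\end{proof}

\subsection{Chain and sum rules}\label{sec:rules}

We now combine these results. The exceptional set below depends neither on the point nor on the direction.

\begin{theorem}\label{thm:calculus}
Let $f$ and $F$ be of class $C^2$, and let $g$ be proper, lsc, and of finite area. For almost every $(a,b)\in\R^n\times\R^m$, the following statements are true at every point $x$ where $\varphi:=\varphi_{a,b}$ is finite.
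\begin{enumerate}
\item If MSCQ holds at $x$, then $0\in\ps\varphi(x)$ is equivalent to $\Lambda_{a,b}(x)\ne\emptyset$.
\item Let MSCQ hold at $x$ in direction $u\in\Sp$. If $0\in\ps\varphi(x;u)$ and $\dd^2\varphi(x;0)(u)<\infty$, then $\Lambda_{a,b}(x)\ne\emptyset$.
\item If $\Lambda_{a,b}(x)$ is nonempty, then it is a singleton $\{\lambda\}$, and
\[
 \forall u\in\mathcal C_\varphi(x)\colon\quad\lambda\in\ps g(F(x)+b;F'(x)u).
\]
Furthermore, \eqref{eq:second} holds for all $u\in\R^n$, both second subderivatives in it are generalized quadratic forms, and $\dd^2\varphi(x;0)$ is nondegenerate.
\end{enumerate}
\end{theorem}
\begin{proof}
Exclude the projections of $\mathcal N$ and $\mathcal N'$ and the null sets from Lemma~\ref{lem:unique} and Proposition~\ref{prop:second}. Statement (a) follows from \eqref{eq:joint}, Lemma~\ref{lem:MSCQ}, and Proposition~\ref{prop:calm}, and (b) follows from Proposition~\ref{prop:directional}. In (c), only the directional inclusion remains to be shown. For $u\in\mathcal C_\varphi(x)$ and $w:=F'(x)u$, expansion \eqref{eq:split} gives
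\[
 0\ge\dd\varphi(x)(u)\ge\dd g(F(x)+b)(w)-\ip\lambda w\ge0,
\]
where the last inequality holds because $\lambda\in\ps g(F(x)+b)$. Hence $\lambda\in\ps g(F(x)+b;w)$.
\end{proof}

For sums, it is enough to shift one of the two summands.

\begin{corollary}\label{cor:sum}
Let $g_1,g_2\colon\R^n\to\barR$ be proper, lsc, and of finite area, and let $g_2$ be locally Lipschitz. For almost every $(a,b)$ and every $x$ with $g_1(x)<\infty$, the function $\psi:=g_1+g_2(\cdot+b)$ satisfies
\[
 a\in\ps\psi(x)\quad\Longleftrightarrow\quad a\in\ps g_1(x)+\ps g_2(x+b).
\]
In this case, the decomposition $a=\lambda_1+\lambda_2$ is unique, and
\[
 \dd^2\psi(x;a)=\dd^2g_1(x;\lambda_1)+\dd^2g_2(x+b;\lambda_2).
\]
\end{corollary}
\begin{proof}
Take $f:=0$, $F(x):=(x,x)$, and $g(y_1,y_2):=g_1(y_1)+g_2(y_2)$, which has finite area by Proposition~\ref{prop:class}. The shifts $(b_1,b_2)$ and $(0,b_2-b_1)$ give problems that differ by a translation and a constant. By Fubini's theorem, Theorem~\ref{thm:calculus} thus applies with shift $(0,b)$ for almost every $(a,b)$. MSCQ holds everywhere. Indeed, if $(y_1,y_2,\alpha)\in\epi g$ and $\ell$ is a local Lipschitz constant of $g_2$, then $(y_1,\alpha+\ell\norm{y_2-y_1-b})\in\epi\psi$. This proves the equivalence and the uniqueness.

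Let $q$, $q_1$, and $q_2$ denote the relevant second subderivatives of $g$, $g_1$, and $g_2$. The definition gives $q(w_1,w_2)\ge q_1(w_1)+q_2(w_2)$, with equality if $w_1=0$ or $w_2=0$. Since $q$ is a generalized quadratic form, its domain is the product of the domains of $q_1$ and $q_2$. On this product, $q-q_1-q_2$ is a nonnegative quadratic form that vanishes on both factors, so it is zero. Now \eqref{eq:second} gives the last formula.
\end{proof}

\section{Optimality conditions}\label{sec:optimality}

We first characterize minimizers of \eqref{eq:CP}, then quantify the existence of multipliers, and finally examine the assumptions.

\subsection{Conditions without a gap}

\begin{theorem}\label{thm:optimality}
Let $f$ and $F$ be of class $C^2$, and let $g$ be proper, lsc, and of finite area. For almost every $(a,b)$, the following statements are true at every point $x$ where $\varphi:=\varphi_{a,b}$ is finite. Here, $q_\lambda(u)$ denotes the right-hand side of \eqref{eq:second}.
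\begin{enumerate}
\item If MSCQ holds at $x$ in direction $u\in\Sp$, then these conditions are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $x$ is a local minimizer of $\varphi$ in direction $u$;
\item $\varphi$ has second-order growth at $x$ in direction $u$;
\item $\dd^2\varphi(x;0)(u)=\infty$, or some $\lambda\in\Lambda_{a,b}(x)$ satisfies $0<q_\lambda(u)<\infty$.
\end{enumerate}
\item If MSCQ holds at $x$, then these conditions are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $x$ is a local minimizer of $\varphi$;
\item some $\lambda\in\Lambda_{a,b}(x)$ satisfies $q_\lambda(u)\ge0$ for all $u\in\mathcal C_\varphi(x)\cap\Sp$;
\item some $\lambda\in\Lambda_{a,b}(x)$ satisfies $q_\lambda(u)>0$ for all $u\in\mathcal C_\varphi(x)\cap\Sp$;
\item $\varphi$ has second-order growth at $x$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Take $(a,b)$ as in Theorem~\ref{thm:calculus}, and set $q:=\dd^2\varphi(x;0)$.

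In (a), condition (iii) gives $q(u)>0$, which is (ii), and (ii) implies (i). Assume (i). By the definition of $q$, we have $q(u')\ge0$ for all $u'$ near $u$. If $q(u)<\infty$, then Theorem~\ref{thm:calculus} provides $\lambda\in\Lambda_{a,b}(x)$, and $q=q_\lambda$ is a nondegenerate quadratic form on a subspace containing $u$. If $q(u)$ were zero, then $u$ would be a local minimizer of this form and would lie in its kernel. Hence $q_\lambda(u)>0$.

In (b), condition (i) gives $0\in\ps\varphi(x)$ and $q\ge0$, so Theorem~\ref{thm:calculus} yields (ii). Assume (ii). The subspace on which $q=q_\lambda$ is finite is contained in $\mathcal C_\varphi(x)$. On it, $q$ is positive semidefinite and nondegenerate, hence positive definite. Thus $q>0$ on $\Sp$, which gives (iii) and (iv). Finally, (iii) implies (ii), and (iv) implies (i).
\end{proof}

In particular, Theorems~\ref{thm:calculus} and~\ref{thm:optimality} need no qualification condition when $g$ is a finite DC function.

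\subsection{A quantitative estimate}

Let $v(a,b):=\inf\varphi_{a,b}$. Following Rockafellar \cite{Roc74}, we call $\lambda$ an \emph{augmented multiplier with penalty $K$} if
\begin{equation}\label{eq:augmented}
 \forall b'\in\R^m\colon\quad v(a,b')\ge v(a,b)+\ip\lambda{b'-b}-\tfrac K2\norm{b'-b}^2.
\end{equation}
This says that the infimum of the augmented Lagrangian with multiplier $\lambda$ and penalty $K$ equals the optimal value of \eqref{eq:CP}.

\begin{theorem}\label{thm:penalty}
Let $f$ and $F$ be of class $C^2$, let $g\colon\R^m\to\R$ be Lipschitz and of finite area, and assume that $\varphi_{0,0}(x)/\norm x\to\infty$ as $\norm x\to\infty$. For each closed ball $E\subset\R^n\times\R^m$, there is a constant $C$ such that, for all $K\ge1$, the pairs $(a,b)\in E$ without an augmented multiplier with penalty $K$ are contained in a set of measure at most $C/K$.
\end{theorem}
\begin{proof}
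Let $\kappa$ be a Lipschitz constant of $g$, and set $\eps:=1/K$. For $(a,z)\in E$, the function \eqref{eq:slide} is coercive. Comparing a minimizer $(x,b)$ with $(x,z)$ gives $\norm{b-z}\le2\kappa\eps$. Comparing it with $(0,b)$ gives a uniform bound on $x$. Hence Lemma~\ref{lem:volume} applies with $D:=\R^n\times\R^m$. The set $P$ lies in the $2\kappa\eps$-neighborhood $E_\eps$ of $E$, so
\[
 \vol(E\setminus P)\le\vol E_\eps-\vol P=O(\eps).
\]
For $(a,b)\in P$, the point $b$ minimizes $v(a,\cdot)+\frac K2\norm{\cdot-z}^2$ for some $z$. This is \eqref{eq:augmented} with $\lambda:=K(z-b)$.
\end{proof}

The order $1/K$ is sharp. For $f(x):=x^2/2$, $F(x):=(x,0)$, and $g(y):=-|y_2|$, we have $v(a,b)=-a^2/2-|b_2|$. If $b_2\ne0$, then $\lambda$ must be $\nabla_bv(a,b)$, and the choice $b':=(b_1,-b_2)$ in \eqref{eq:augmented} forces $|b_2|\ge1/K$.

\subsection{The role of the assumptions}

Our first example shows that the shift, the tilt, and the area condition are all needed. The outer functions are of class $C^1$, so MSCQ holds throughout.

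\begin{example}\label{ex:sharp}
Let $n=1$, $m=2$, $f:=0$, and $F(x):=(x,0)$.
\begin{enumerate}
\item Let $g(y):=\frac12y_1^2-|y_2|^{3/2}$, which is DC and semialgebraic, and let $b=0$. For every $a$, the point $x=a$ is the global minimizer, and all directions are critical. As $g$ is differentiable, its gradient is the only candidate for a directional proximal subgradient. Each directional neighborhood contains a segment from the origin along which $y_2$ varies, so $\ps g((a,0);w)=\emptyset$ for all $w$. Thus tilting alone does not suffice.

\item Set $s_k:=2^{-k}/(4k^2)$. Start from $[0,1]$ and, at stage $k\ge1$, remove the open middle part of length $2s_k$ from each of the $2^{k-1}$ remaining intervals. Let $I_k$ be the set of midpoints of the removed parts. The resulting Cantor set $T$ has measure $1-\pi^2/24>0$. Choose a smooth function $\eta$, supported in the open unit disc, with $\eta(0)=1$, and set
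\[
 g(y):=\tfrac12y_1^2-\sum_{k\ge1}\sum_{c\in I_k}k4^{-k}\,\eta\Bigl(\frac{y-(0,c)}{s_k}\Bigr).
\]
The bumps have disjoint supports and gradients of size $O(k^32^{-k})$, so $g$ is of class $C^1$. Over its disc, the gradient of each bump has a graph of area $O(k^64^{-k})$. Summing over all bumps and using Proposition~\ref{prop:class}, we see that $g$ has finite area.

For $a=0$ and $b_2\in T$, we have $\varphi_{0,b}(x)=\frac12(x+b_1)^2$. Its minimizer corresponds to $y=(0,b_2)$, where $g$ and $\nabla g$ vanish. For every $k$, some $c\in I_k$ satisfies $|c-b_2|\le2^{-k}$, while $g(0,c)=-k4^{-k}$. Hence $\ps g(y)=\emptyset$. Thus shifting alone does not suffice.

\item With $g$ from (b), let $\tilde g(y):=\frac12y_1^2+g(0,y_2)$. For $b_2\in T$, the same argument gives $\ps\tilde g(y)=\emptyset$ on the whole line $y_2=b_2$. For all $a$ and all $b\in\R\times T$, the problem with outer function $\tilde g$ therefore has a global minimizer without a proximal multiplier. Thus the area condition cannot be omitted.
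\end{enumerate}
\end{example}

The last example explains the finiteness assumption in Theorem~\ref{thm:calculus}(b). It also shows that limiting multipliers for DC functions need not be generically proximal.

\begin{example}\label{ex:cantor}
Consider the self-similar Cantor sets in $[0,1]$ with two pieces of ratio $1/16$ and $1/4$, respectively. Let $G$ and $H$ be convex functions whose derivatives are the distribution functions of the natural probability measures on these sets. Put $f:=0$, $F(x):=x$, and $g(y):=G(y_1)-H(y_2)$. For $a\in(0,1)\times(-1,0)$, choose $y$ in the product of the two Cantor sets with $\nabla g(y)=a$, and set $x:=y-b$.

If the $j$th binary digit of a nondyadic $a_1$ is zero, then $G'(y_1+16^{1-j})-G'(y_1)\ge2^{-j}$. For almost every $a_1$, the ratio of the positions of consecutive zeros tends to one. Then $G'(y_1+t)-G'(y_1)\ge t^{1/3}$ for small $t>0$. Since $H'$ is H\"older continuous with exponent $1/2$, there are $c,C>0$ such that
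\[
 \varphi_{a,b}(x+tu')-\varphi_{a,b}(x)\ge ct^{4/3}-Ct^{3/2}
\]
for small $t>0$ and all $u'$ near $u:=(1,0)$. Hence $x$ is a local minimizer in the critical direction $u$, and $\dd^2\varphi_{a,b}(x;0)(u)=\infty$. On the other hand, $H'(y_2+t)-H'(y_2-t)\ge c't^{1/2}$ holds for some $c'>0$ and all small $t>0$. The second differences of $H$ at $y_2$ are thus at least of order $t^{3/2}$, so $\ps g(y)=\emptyset$. The limiting multiplier $a$ is not proximal, and $\Lambda_{a,b}(x)=\emptyset$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For composite problems with $C^2$ smooth data and an outer function of finite area, we have shown that the proximal Fermat rule is equivalent to a multiplier rule for almost every tilt and shift, at all points where MSCQ holds. Under the same assumptions, the second-order conditions of \cite{BaM26} have no gap, either for local or for directional local minimality. The area condition treats convex, DC, and semialgebraic functions in one argument.

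One directional case is not covered. Suppose that $0\in\ps\varphi_{a,b}(x;u)$ and $\dd^2\varphi_{a,b}(x;0)(u)=\infty$, while $0\notin\ps\varphi_{a,b}(x)$. Directional growth is then automatic, but Example~\ref{ex:cantor} shows that this situation can occur for a set of parameters of positive measure. We do not know whether a multiplier in the directional subdifferential $\ps g(F(x)+b;F'(x)u)$ generically exists in this case.

\end{document}
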